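# Best-of-N as UCB Ascent at Every N: Sharp Finite-Sample Laws and an Optimal Three-Candidate Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt optimizers often draft $N$ local edits and keep the one that a noisy critic prefers. Kang and Yoganarasimhan (2025) showed that this edit points along the gradient of an Upper Confidence Bound (UCB) acquisition $\mu+\beta\sigma$ when $N\to\infty$ and the edit size $\varepsilon$ then tends to zero. In that limit $\beta$ diverges, so the result does not describe any finite trade-off between exploration and exploitation. We remove the limit. For every $N\ge2$ and every edit distribution, Best-of-$N$ is approximately a softmax of a UCB acquisition with an explicit weight $\beta_N$. For uniform edits in dimension $d$, we determine the law of the selected direction with relative error $O(\varepsilon)$, uniformly in $N$ and $d$. This gives a necessary and sufficient condition for alignment, which requires $\exp(\Omega(d/\varepsilon))$ candidates. We then show that comparisons among at most three edits recover the UCB gradient direction for any prescribed $\beta\ge0$, to accuracy $\eta$, with $O(d^2\eta^{-4})$ critic calls. This cost is minimax optimal, even among procedures that see the critic's numerical scores.

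## 1 Introduction

### 1.1 Best-of-N Selection in Self-improving AI

A firm that tunes an advertisement with a language model can draft many variants in the time it takes to test one on customers. It therefore relies on a critic model to decide which variant deserves a test. A useful critic should favor variants that look good, and also variants about which little is known.

UCB Bayesian optimization balances these aims through the acquisition $A_\beta=\mu+\beta\sigma$, where $\mu$ is predicted quality and $\sigma$ is uncertainty (Srinivas et al. 2012). Kang and Yoganarasimhan (2025), henceforth KY, observed that a noisy critic does something similar on its own. In their model, it scores an edit in direction $u$ as $\mu(e+\varepsilon u)+\sigma(e+\varepsilon u)\xi$, where $e$ embeds the current prompt and $\xi$ is standard normal. Write $g=\nabla\mu(e)$ and $h=\nabla\sigma(e)$, and let $q_N$ be the normal $(1-1/N)$-quantile. Their Theorem 1, which underlies the TextBO algorithm, states that the best of $N$ directions approaches
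$$\frac{g+q_Nh}{\|g+q_Nh\|}$$
as $N\to\infty$ and then $\varepsilon\downarrow0$.

### 1.2 Research Agenda and Challenges

When $h\ne0$, this vector converges to $h/\|h\|$. The theorem would thus read the same with any divergent sequence in place of $q_N$, and it is silent about the value $N=5$ used in KY's experiments. We ask what Best-of-$N$ optimizes at a given $N$, when its output is aligned with the UCB gradient, and how cheaply that gradient can be followed.

**Challenges.** Selection magnifies a change of size $\varepsilon$ in $\sigma$ by a factor of order $\ln N$. A Taylor expansion of the winning probability is therefore accurate only when $\varepsilon\ln N$ is small, whereas alignment needs it to be large. In addition, a single step carries a signal of order $\varepsilon/d$ when $N$ is fixed, so the error bounds must shrink with the dimension.

### 1.3 Theory and Algorithm

**Theory.** We study a candidate's noise conditional on that candidate winning. A likelihood-ratio comparison couples this noise to the maximum of $N$ standard normals, with a relative error that does not grow with $N$. A transportation inequality on the sphere then supplies the correct dependence on $d$.

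**Algorithm.** The winner of a pair responds to $g$, the loser of a pair to $-g$, and the winner of a triple to both $g$ and $h$. Randomizing among these three choices produces any exploration weight.

### 1.4 Contributions

First, we identify the acquisition that Best-of-$N$ implements at every $N$, without an embedding or any smoothness (Theorem 1). Second, we strengthen KY's theorem to a non-asymptotic law with a sharp alignment threshold (Theorem 2 and Corollary 1). Third, we obtain both of KY's conclusions, alignment and ascent, for every $\beta$ with three candidates per call and polynomial total cost (Theorem 3). Finally, we show that neither the order of this cost nor the number three can be reduced (Theorem 4).

## 2 Related Literature

The closest work is KY, whose model we adopt. Three other lines of research bear on our results.

The first concerns noisy contests. March (1991) noted that variability becomes more valuable as the number of competitors grows. First-order expansions of rank probabilities at fixed $N$ are classical (Hájek and Šidák 1967; Henery 1981), and our coefficients $m_N$ and $c_N$ are the normal location and scale scores of the top rank. Saha and Gopalan (2020) bound ratios of winning probabilities from below under identically distributed noise. Yang et al. (2024) relate Best-of-$N$ with noiseless rewards to exponential tilting, and Bloor et al. (2026) sample from a softmax of an explicit UCB function. Our approximation is two-sided, allows unequal variances, and holds uniformly in $N$.

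The second concerns evolution strategies, where Best-of-$N$ local search is known as the $(1,\lambda)$ strategy. Arnold (2002) studies its progress under noise through large-dimension approximations. Our algorithm tests a large edit and applies a small one. That device is the rescaled mutation of Rechenberg, analyzed by Beyer (1998).

The third concerns learning from comparisons. Chen, Scheinberg and Xiong (2026) estimate a multiple of the objective's gradient from noisy pairwise comparisons at the optimal cost $d^2\eta^{-4}$. At $\beta=0$ our rate has the same form, and we claim no novelty for these exponents. Our result concerns $\nabla(\mu+\beta\sigma)$, which pairs cannot in general identify when $\beta>0$. That pairs can miss the covariance of Gaussian utilities, while triples reveal it, was shown for finitely many items by Cherapanamjeri et al. (2025). Theorem 4(b) uses their fair-coin observation. Theorem 4(a) follows the hypercube method, as applied to derivative-free optimization by Shamir (2013).

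## 3 Problem Definition

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Assumption 1 (Critic).** Whenever a candidate $x$ is judged, it receives the score $\mu(x)+\sigma(x)\xi$, with a fresh independent $\xi\sim\mathcal N(0,1)$. Given a group of candidates, the critic returns the one with the highest score.

An *$(N,D)$-tournament* draws $N^D$ independent candidates from a distribution $\rho$. In each of $D$ rounds, the remaining candidates are split into predetermined groups of $N$, and the group winners advance. The case $D=1$ is the Best-of-$N$ rule of KY's theorem.

Let $M_N$ be the maximum of $N\ge2$ independent standard normals, and define
$$m_N=\mathbb E M_N,\qquad c_N=\mathbb E M_N^2-1,\qquad \beta_N=\frac{c_N}{m_N}.$$
Then $\beta_2=0$, $\beta_3=1/\sqrt{3\pi}$ and $\beta_5\approx0.69$, whereas $q_5\approx0.84$. As $N\to\infty$, $\beta_N\sim\sqrt{2\ln N}$. Lemma 1 collects the facts we need about these numbers. All proofs are in Appendix A.

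## 4 Our Approach: Recasting Best-of-N as a Softmax over UCB

The first result holds on any measurable set of candidates, including a discrete set of prompts.

**Theorem 1 (Best-of-$N$ is a softmax of UCB).** *Let $N\ge2$, $D\ge1$, $\sigma_0>0$, $\mu_0\in\mathbb R$ and $0<\delta\le1/100$. Suppose that Assumption 1 holds and that every $x\in\mathcal X$ satisfies*
$$|\mu(x)-\mu_0|\le\delta m_N\sigma_0,\qquad|\sigma(x)-\sigma_0|\le\delta\sigma_0 .$$
*For any distribution $\rho$ on $\mathcal X$, the winner of the $(N,D)$-tournament has a density $w>0$ with respect to $\rho$ such that, for all $x,x'\in\mathcal X$,*
$$\left|\ln\frac{w(x)}{w(x')}-\frac{Dm_N}{\sigma_0}\big(A_{\beta_N}(x)-A_{\beta_N}(x')\big)\right|\le C\delta\,\frac{Dm_N}{\sigma_0}\Big(|\mu(x)-\mu(x')|+m_N|\sigma(x)-\sigma(x')|\Big).$$

The group size sets the exploration weight, and further rounds only sharpen the selection. This matters because TextBO implements selection by a pairwise knockout. If each match uses one fresh score per side, the weight is $\beta_2=0$ however large the bracket is.

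## 5 Best-of-N Gradient and Theory

### 5.1 Intuitive Explanation

Consider a candidate with mean $a$ and standard deviation $s$, and let $T$ be its standardized noise given that it wins. The derivatives of its log winning probability in $a$ and $s$ are exactly $\mathbb ET/s$ and $(\mathbb ET^2-1)/s$. Among similar competitors, $T$ resembles $M_N$. One unit of standard deviation is then worth $\beta_N$ units of mean.

On a small sphere the acquisition is nearly linear. The selected direction should therefore have a density roughly proportional to $e^{\theta^\top u}$, with $\theta$ parallel to $\nabla A_{\beta_N}(e)$.

### 5.2 Rigorous Derivation

Let the current prompt $\pi$ have embedding $e=\mathsf E(\pi)\in\mathbb R^d$, where $d\ge2$. As in KY, edits $u$ are drawn from a distribution $\rho$ on the unit sphere $\mathbb S^{d-1}$ and are scored at $e+\varepsilon u$.

**Assumption 2 (Smoothness).** We have $\sigma_0:=\sigma(e)>0$. On the closed ball $B(e,3\varepsilon)$, both $\nabla\mu$ and $\nabla\sigma$ have norm at most $\Lambda\sigma_0$ and are $\Lambda^2\sigma_0$-Lipschitz, where $\Lambda\varepsilon\le1/600$.

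**Assumption 3 (Edits).** For each prompt $\pi'$ with embedding $e'\in B(e,2\varepsilon)$, each unit vector $u$ and each $\alpha\in(0,\varepsilon]$,
$$\|\mathsf E(\mathrm{Apply}(\pi',\alpha u))-e'-\alpha u\|\le C_E\alpha^2,\qquad\text{where }C_E\varepsilon\le1.$$

This section uses Assumption 3 only at $\pi'=\pi$. Its hypotheses therefore follow from KY's once $\varepsilon$ is below a threshold that does not depend on $N$.

When $\nabla A_\beta(e)\ne0$, define the target direction, the normalized gradient size and the relative error by
$$v_\beta=\frac{\nabla A_\beta(e)}{\|\nabla A_\beta(e)\|},\qquad\gamma_\beta=\frac{\|\nabla A_\beta(e)\|}{(1+\beta)\Lambda\sigma_0}\in(0,1],\qquad\zeta_\beta=\frac{\Lambda\varepsilon}{\gamma_\beta}.$$
If $g$ and $h$ are linearly independent, then $\inf_{\beta\ge0}\gamma_\beta>0$, so $\zeta_\beta=O(\varepsilon)$ uniformly in $\beta$.

Let $\nu_\theta$ be the von Mises–Fisher law, whose density on the sphere is proportional to $e^{\theta^\top u}$. Its mean is $\Psi_d(\|\theta\|)\,\theta/\|\theta\|$, where $\Psi_d=I_{d/2}/I_{d/2-1}$ is a ratio of modified Bessel functions. Standard bounds on this ratio (Amos 1974) give
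$$\frac{\kappa}{d+\kappa}\le\Psi_d(\kappa)\le\min\Big\{\frac\kappa d,\ \frac{2\kappa}{d-1+2\kappa}\Big\}.\tag{1}$$
We write $W_1$ for the Wasserstein distance with Euclidean cost.

**Theorem 2 (The selected direction at every $N$).** *Let Assumptions 1–3 hold, let $N\ge2$ and $D\ge1$, and suppose that $\nabla A_{\beta_N}(e)\ne0$. Let $\hat u$ win the $(N,D)$-tournament, and set*
$$v=v_{\beta_N},\qquad\zeta=\zeta_{\beta_N},\qquad\kappa=\frac{D\,\varepsilon\, m_N\|\nabla A_{\beta_N}(e)\|}{\sigma_0}.$$
*There is an absolute constant $C_1$ for which the following hold.*

*(a) For any $\rho$ and any $\eta\ge C_1\zeta$,*
$$\mathbb P(\|\hat u-v\|\ge\eta)\le\frac{\exp(-3\kappa\eta^2/16)}{\rho\{u:\|u-v\|\le\eta/2\}}.$$

*(b) For uniform $\rho$,*
$$\|\mathbb E\hat u-\Psi_d(\kappa)v\|\le W_1\big(\mathrm{Law}(\hat u),\nu_{\kappa v}\big)\le C_1\zeta\,\Psi_d(\kappa).$$

*(c) For any $\beta\ge0$ with $\nabla A_\beta(e)\neq0$, the step $\Delta e=\mathsf E(\mathrm{Apply}(\pi,\varepsilon\hat u))-e$ satisfies*
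$$\left|\frac{A_\beta(e+\Delta e)-A_\beta(e)}{\varepsilon\|\nabla A_\beta(e)\|}-v_\beta^\top\hat u\right|\le C_E\varepsilon+2\zeta_\beta.$$

The error in (b) is relative, so the bound remains informative when selection is weak. At each fixed $N$, the direction of $\mathbb E\hat u$ tends to $v_{\beta_N}$ as $\varepsilon\downarrow0$. If $g$ and $h$ are linearly independent, no weight other than $\beta_N$ has this property.

**Corollary 1 (Sharp threshold).** *In (a) and (b), consider any sequence of instances of Theorem 2 with $\zeta\to0$.*

*(a) If $d$ and $\rho$ are fixed and $\rho$ has full support, then $\|\hat u-v\|\to0$ in probability if and only if $\kappa\to\infty$.*

*(b) If $\rho$ is uniform and $d$ may vary, the same convergence holds if and only if $\kappa/d\to\infty$.*

*(c) In any single instance with uniform $\rho$ and $C_1\zeta\le1/2$, the bound $\mathbb P(\|\hat u-v\|\le1/2)\ge3/4$ requires*
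$$N^D\ge\exp\Big(\frac{d-1}{36\Lambda\varepsilon}\Big).$$

**Relation to KY's theorem.** Take $D=1$ and $h\neq0$. As $N\to\infty$, we have $\zeta=O(\varepsilon)$, $\kappa\sim2\varepsilon\|h\|\ln N/\sigma_0$ and $v_{\beta_N}-v_{q_N}\to0$. Parts (a) and (c) of Theorem 2 thus recover KY's conclusions, with a failure probability polynomially small in $N$. Here we read their ascent error relative to $\varepsilon\|\nabla A_{q_N}(e)\|$, as is necessary because the curvature of $A_{q_N}$ grows with $N$. Their iterated limit is replaced by the exact condition $\varepsilon\ln N\to\infty$.

**Remark (Edge cases).** For fixed small $\varepsilon$ and fully supported $\rho$, Theorem 1 shows that the winner concentrates on the maximizers of $\sigma(e+\varepsilon u)$ as $N\to\infty$, because $c_N\sim m_N^2$. Take $d=2$ and $e=0$. If $\mu=0$ and $\sigma=1+x_1+x_1x_2$, the maximizer makes an angle $\varepsilon+o(\varepsilon)$ with $v$, so the order of the error in Theorem 2 is attained. If $\mu=x_1$ and $\sigma=1+x_2^2$, the winner becomes orthogonal to $g$. Hence KY's conclusion can fail when $h=0$, contrary to their Remark 1.

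## 6 The Three-Candidate Algorithm

Aligning a single winner is exponentially expensive in $d$. Moreover, a large weight $\beta$ calls for groups of size $e^{(1/2+o(1))\beta^2}$. The following algorithm avoids both costs. Given $\beta\ge0$, set
$$\lambda=\frac1{10(1+\beta)},\qquad p_3=\frac{\lambda\beta}{c_3},\qquad p_\pm=\frac12\Big(1-p_3\pm\frac{\lambda-p_3m_3}{m_2}\Big).$$
These are probabilities summing to one, since Lemma 1 gives $p_3\le0.363$ and $|\lambda-p_3m_3|/m_2\le0.545$.

**Algorithm 1.** Start from $\pi_0=\pi$. For $k=0,\dots,G-1$:

1. Draw independent uniform edits of size $\varepsilon$ around $\pi_k$.
2. Let $\hat u_k$ be the winner of three edits with probability $p_3$, the winner of two with probability $p_+$, and the loser of two with probability $p_-$.
3. Set $\pi_{k+1}=\mathrm{Apply}(\pi_k,\alpha\hat u_k)$.

The algorithm never sees a numerical score or an embedding. For the analysis, write $e_k=\mathsf E(\pi_k)$.

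**Theorem 3 (Three candidates suffice for every $\beta$).** *Let Assumptions 1–3 hold, let $\beta\ge0$ satisfy $\nabla A_\beta(e)\ne0$, and put $\psi=\Lambda\varepsilon\gamma_\beta/(10d)$. There is an absolute constant $C_2$ with the following property. Suppose that $C_2\zeta_\beta\le\eta\le1$, $p\in(0,1)$, and*
$$G\ge\frac{16}{p\,\eta^2\psi^2},\qquad 0<s:=G\alpha\psi\le\varepsilon.$$
*Then, with probability at least $1-p$,*
$$\left\|\frac{e_G-e}{\|e_G-e\|}-v_\beta\right\|\le\eta\qquad\text{and}\qquad A_\beta(e_G)\ge A_\beta(e)+(1-\eta)\,s\,\|\nabla A_\beta(e)\|.$$

For $p=1/4$, the algorithm needs $O\big(d^2/(\eta\gamma_\beta\Lambda\varepsilon)^2\big)$ scores. At the radius $\varepsilon=c\eta\gamma_\beta/\Lambda$, this becomes $O\big(d^2/(\eta\gamma_\beta)^4\big)$. The next theorem matches these bounds, with $R=3\varepsilon$ and $R=\infty$ respectively.

**Theorem 4 (Optimality).** *Fix $d\ge2$, $\beta\ge0$, $\Lambda,\sigma_0>0$, $\gamma\in(0,1/12]$, $\eta\in(0,1/4]$ and $R\in(0,\infty]$.*

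*(a) Consider all critics with $\sigma>0$, $\sigma(e)=\sigma_0$ and $\gamma_\beta=\gamma$ that obey the derivative bounds of Assumption 2 throughout $\mathbb R^d$. Suppose that a procedure observes $n$ numerical scores at adaptively chosen points of $B(e,R)$. If its output $\hat v$ satisfies $\mathbb P(\|\hat v-v_\beta\|\le\eta)\ge3/4$ for every such critic, then*
$$n\ge\frac{c\,d^2}{\big(\eta\gamma\min\{\Lambda R,\ \eta\gamma\}\big)^2}.$$

*(b) If $\beta>0$, no procedure that sees only the outcomes of pairwise comparisons attains this accuracy for all critics satisfying Assumption 2, whatever the number of comparisons.*

Longer runs approach stationary points of the acquisition, which is the purpose of the gradient phase of TextBO.

**Corollary 2 (Stationarity).** *Suppose that $\mu$ and $\sigma$ are bounded and that Assumptions 1–3 hold at every point, with common $\Lambda$ and $C_E$, for all $\varepsilon\le\varepsilon_0$. Run Algorithm 1 with $\alpha=G^{-1/2}$ and $\varepsilon=(d^2/G)^{1/6}\le\varepsilon_0$. Then*
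$$\frac1G\sum_{k<G}\mathbb E\|\nabla A_\beta(e_k)\|^2\le C'(1+\beta)^2\,(d^2/G)^{1/3},$$
*where $C'$ depends only on $\Lambda$, $C_E$, $\sup|\mu|$ and $\sup\sigma$.*

## 7 Conclusion

Under KY's critic model, Best-of-$N$ follows a UCB acquisition at every $N$, with weight $(\mathbb EM_N^2-1)/\mathbb EM_N$. One winner reveals the gradient only after exponentially many candidates. Small steps chosen from pairs and triples reveal it at the optimal polynomial cost, for any weight the designer chooses.

These results concern the optimization of the acquisition. They do not give a regret bound, which would also need calibrated uncertainty and control of local maxima. They keep KY's independent Gaussian scores, and the algorithm further needs uniform edits whose strength can be scaled. We have not tested how well language models meet these conditions.

## Appendix A: Proofs

### A.1 Auxiliary lemmas

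We abbreviate $m=m_N$ and $M=M_N$. We use the standard facts that $m\le\sqrt{2\ln N}$, $m\sim\sqrt{2\ln N}$ and $\operatorname{Var}M\le1$. The last follows from the Gaussian Poincaré inequality.

**Lemma 1 (Gaussian facts).**

*(a) We have $m_2=1/\sqrt\pi$, $m_3=\frac32m_2$, $c_2=0$ and $c_3=\sqrt3/(2\pi)$. For all $N\ge2$, we have $m>1/2$, $\mathbb EM^2\le5m^2$ and $0\le\beta_N\le m\le1+\beta_N$.*

*(b) Let $r=\phi/\Phi$ and $J(z)=-(\ln r)'(z)=z+r(z)$. Then $J(z)\ge1/(2+\max\{-z,0\})$.*

*Proof.* (a) Integration by parts gives
$$m_N=N(N-1)\int\phi^2\Phi^{N-2}\,dt,\qquad c_N=N(N-1)\int t\,\phi^2\Phi^{N-2}\,dt.$$
The stated values follow, using $\int t\phi^2\Phi=\frac12\int\phi^3$. Pairing $t$ with $-t$ shows that $c_N\ge0$. Also $m\ge m_2>1/2$, and $c_N=m^2+\operatorname{Var}M-1$ lies in $[m^2-1,m^2]$. These facts give the remaining inequalities.

(b) For $y\ge0$, the function $\phi(y)(y+2)/(y+1)^2-\Phi(-y)$ has derivative $-2\phi(y)/(y+1)^3$ and vanishes at infinity. It is therefore positive, so $r(-y)\ge y+1/(y+2)$. This proves the claim for $z\le0$. Finally, $J(z)$ is the mean of the density proportional to $e^{zy-y^2/2}$ on $y>0$. Hence $J$ is increasing, which covers $z>0$. ∎

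The next lemma is the source of the uniformity in $N$.

**Lemma 2 (The noise of a winner).** *Let $0<\delta\le1/100$ and $Q=\{(a,s):|a|\le\delta m,\ |s-1|\le\delta\}$. Let*
$$F(y)=\int\Phi\Big(\frac{y-a_x}{s_x}\Big)\rho(dx),\qquad\text{where }(a_x,s_x)\in Q\text{ for all }x.$$
*For $(a,s)\in Q$, let $T$ have density $f(t)\propto\phi(t)F(a+st)^{N-1}$. Then*
$$|\mathbb ET-m|\le C\delta m,\qquad|\mathbb ET^2-\mathbb EM^2|\le C\delta m^2.$$

*Proof.* Put $b(t)=\sqrt{(16m)^2+t^2}$. Then $b\ge8$, $b'=t/b$ and $0<b''\le1/8$. Put $z_x(t)=(a+st-a_x)/s_x$. The definition of $Q$ gives
$$|z_x(t)-t|\le\frac{2\delta(m+|t|)}{1-\delta}\le3\delta b(t),\qquad|\ln z_x'|\le3\delta.\tag{2}$$

Let $\vartheta\in\{12\delta,-12\delta\}$, so that $|\vartheta|\le1/8$. The map $\tau(t)=t+\vartheta b(t)$ is an increasing bijection with $\tau'\ge7/8$. The variable $\tau^{-1}(M)$ has density $f_\vartheta=N\phi(\tau)\Phi(\tau)^{N-1}\tau'$. Differentiation gives
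$$\Big(\ln\frac f{f_\vartheta}\Big)'=\Big[\tau\tau'-\frac{\tau''}{\tau'}-t\Big]+(N-1)\big\langle z_x'\,r(z_x)-\tau'\,r(\tau)\big\rangle,\tag{3}$$
where $\langle\cdot\rangle$ averages over $x$ with weights proportional to $\Phi(z_x(t))\rho(dx)$. We show that both terms have the sign of $\vartheta$.

*First term.* It equals $\vartheta\,(b\tau'+tb'-b''/\tau')$. The expression in parentheses is at least $7-1/7$.

*Second term.* For each $x$,
$$\ln\frac{z_x'\,r(z_x)}{\tau'\,r(\tau)}=\int_{z_x}^{\tau}J(z)\,dz+\ln z_x'-\ln(1+\vartheta b').\tag{4}$$
By (2), $\tau-z_x$ has the sign of $\vartheta$ and has magnitude at least $\frac34|\vartheta|b$. The interval of integration lies in $[t-b/8,\,t+b/8]$. Moreover,
$$|\ln z_x'|\le\tfrac14|\vartheta|,\qquad\operatorname{sgn}(\vartheta)\ln(1+\vartheta b')\le\tfrac87|\vartheta|\max\{b',0\}.$$
There are two cases.

- If $t\le b/8$, then $b'\le1/8$. On the interval, $2+|z|\le b/4+9b/8\le3b/2$, so $J\ge2/(3b)$ by Lemma 1(b). Thus $\operatorname{sgn}(\vartheta)$ times (4) is at least $|\vartheta|(\frac12-\frac14-\frac17)>0$.
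- If $t>b/8$, the interval lies in $(0,\infty)$, where $J\ge1/2$. Since $b\ge8$, the same quantity is at least $|\vartheta|(3-\frac14-\frac87)>0$.

It follows that $f/f_\vartheta$ is increasing for $\vartheta>0$ and decreasing for $\vartheta<0$. Likelihood-ratio order implies stochastic order, so $T$ lies stochastically between the two variables $\tau^{-1}(M)$. Coupling $T$ and $M$ through their quantile functions therefore gives $|T-M|\le12\delta b(T)$.

Since $b$ is 1-Lipschitz, $|T-M|\le14\delta b(M)$. Lemma 1(a) then yields $\|T-M\|_{L^2}\le C\delta m$ and $\|T+M\|_{L^2}\le Cm$. Both claims follow by Cauchy–Schwarz. ∎

**Lemma 3 (Stability of the von Mises–Fisher law).** *If $H$ is $\ell$-Lipschitz on $\mathbb S^{d-1}$ and $d\nu\propto e^H d\nu_\theta$, then $W_1(\nu,\nu_\theta)\le C\ell/(d+\|\theta\|)$.*

*Proof.* Write $\theta=\kappa v$ with $\|v\|=1$ and $\kappa\ge0$, and put $K=d+\kappa$. We use the following consequence of the logarithmic Sobolev inequality (Bobkov and Ledoux 2000). Under a probability density $e^{-U}$ on an open convex set with $\nabla^2U\succeq LI$ and $L>0$, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-Lt^2/2}$.

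*Step 1: a log-concave cap.* For $y\perp v$ with $a=\|y\|<\pi$, put $u=v\cos a+y\sin(a)/a$. This map is 1-Lipschitz, and it pulls $\nu_\theta$ back to a density proportional to $e^{-U}$, where
$$U(y)=-\kappa\cos a-(d-2)\ln\frac{\sin a}{a}.$$
The Hessian of a radial function $V(a)$ has eigenvalues among $V''$ and $V'/a$. We have $\sin(a)/a\ge\cos a$ on $[0,\pi)$. Also, $-\ln(\sin(a)/a)$ is a power series in $a^2$ with positive coefficients and leading term $a^2/6$. Hence
$$\nabla^2U\succeq\big((d-2)/3+\kappa\cos a\big)I.$$
Let $\Omega$ be the set on which this coefficient exceeds $K/8$. In the coordinate $y$, it is a ball or is empty.

Let $Z$ be the average of $e^{\kappa v^\top u}$ under the uniform law. By (1), $\ln Z=\int_0^\kappa\Psi_d\ge\kappa^2/(2K)$. Outside $\Omega$ we have $\kappa v^\top u\le K/8-(d-2)/3$. Since $d/3+\kappa^2/(2K)\ge K/4$,
$$\nu_\theta(\Omega^c)\le\exp\Big(\frac K8-\frac{d-2}3-\frac{\kappa^2}{2K}\Big)\le2e^{-K/8}.$$

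*Step 2: concentration.* Let $f$ be 1-Lipschitz on the sphere. Let $\bar f$ be its conditional mean on $\Omega$, or any value of $f$ if $\Omega$ is empty. For $0\le t\le2$,
$$\nu_\theta(|f-\bar f|>t)\le2e^{-Kt^2/16}+2e^{-K/8}\le4e^{-Kt^2/32}.$$
For $t>2$ the probability is zero. A sub-Gaussian tail bound implies a moment generating function bound for the centered variable (Vershynin 2018, §§2.5–2.6). Thus, for all real $t$,
$$\ln\int e^{t(f-\int f\,d\nu_\theta)}\,d\nu_\theta\le Ct^2/K.\tag{5}$$

*Step 3: transport.* We use the duality argument of Bobkov and Götze (1999). Put $W=W_1(\nu,\nu_\theta)$. Jensen's inequality gives
$$\mathrm{KL}(\nu\|\nu_\theta)\le\int H\,d\nu-\int H\,d\nu_\theta\le\ell W.$$
The entropy inequality and (5) give $t\int f\,d(\nu-\nu_\theta)\le\ell W+Ct^2/K$. Taking the supremum over $f$ and setting $t=2\ell$ yields $W\le4C\ell/K$. ∎

### A.2 Proof of Theorem 1

Let $D=1$, and put $a_x=(\mu(x)-\mu_0)/\sigma_0$ and $s_x=\sigma(x)/\sigma_0$. These pairs lie in $Q$. Ties have probability zero, so the winner has density $w(x)=NP(a_x,s_x)$, where
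$$P(a,s)=\int\frac1s\,\phi\Big(\frac{y-a}s\Big)F(y)^{N-1}dy.$$
Differentiating under the integral and applying Lemmas 1 and 2, we obtain, uniformly on $Q$,
$$\partial_a\ln P=\frac{\mathbb ET}s=m+O(\delta m),\qquad\partial_s\ln P=\frac{\mathbb ET^2-1}s=c_N+O(\delta m^2).$$
Integrate along the segment from $(a_{x'},s_{x'})$ to $(a_x,s_x)$, which lies in $Q$. Since $c_N=m\beta_N$, this proves the claim.

For general $D$, the survivors of each round are independent and identically distributed. The case $D=1$ applies to their law because it places no restriction on $\rho$. The final density is the product of $D$ one-round densities, and the $D$ bounds add. ∎

### A.3 Proof of Theorem 2 and Corollary 1

For later use, we let the edits be scored at $e'+\varepsilon u$ for any fixed $e'\in B(e,2\varepsilon)$. Theorem 1 applies with $\mu_0=\mu(e)$ and $\delta=6\Lambda\varepsilon$. Write
$$\ln w(u)=\theta^\top u+H(u),\qquad\theta=\frac{D\varepsilon}{\sigma_0}(m_Ng+c_Nh).$$

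For a pair $u,u'$, the error in Theorem 1 is at most $CD(\Lambda\varepsilon m)^2\|u-u'\|$. By Assumption 2, the function $u\mapsto A_{\beta_N}(e'+\varepsilon u)-\varepsilon\nabla A_{\beta_N}(e)^\top u$ has Lipschitz constant at most $3(1+\beta_N)\Lambda^2\sigma_0\varepsilon^2$. Since $1+\beta_N\le3m$, the function $H$ is $\ell$-Lipschitz with $\ell=CD(\Lambda\varepsilon m)^2$. For uniform $\rho$, Lemma 3 now gives
$$W_1\big(\mathrm{Law}(\hat u),\nu_\theta\big)\le\frac{CD(\Lambda\varepsilon m)^2}{d+\|\theta\|}.\tag{6}$$
This holds even when $\theta=0$. Under the hypotheses of Theorem 2 we have $\theta=\kappa v$, and $m\le1+\beta_N$ gives $\ell\le C\zeta\kappa$.

*Theorem 2(a).* Choose $C_1$ so that $\eta\ge C_1\zeta$ implies $\ell\le\kappa\eta/8$. With $t=\|u-v\|$,
$$\Big|\ln\frac{w(u)}{w(v)}+\frac{\kappa t^2}2\Big|\le\frac{\kappa\eta t}8.$$
Thus $w(u)\le w(v)e^{-3\kappa\eta^2/8}$ for $t\ge\eta$, and $w(u)\ge w(v)e^{-3\kappa\eta^2/16}$ for $t\le\eta/2$. The second inequality bounds $w(v)$ because $\int w\,d\rho=1$. Integrating the first then proves the claim.

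*Theorem 2(b).* The first inequality follows by testing against linear functions. The second follows from (6), the bound $\ell\le C\zeta\kappa$, and (1).

*Theorem 2(c).* We have $\|\Delta e-\varepsilon\hat u\|\le C_E\varepsilon^2$ and $\|\Delta e\|\le2\varepsilon$. The Taylor remainder of $A_\beta$ is therefore at most $2(1+\beta)\Lambda^2\sigma_0\varepsilon^2=2\zeta_\beta\varepsilon\|\nabla A_\beta(e)\|$. ∎

*Corollary 1(a).* By compactness and full support, caps of any fixed radius have $\rho$-measure bounded away from zero. Sufficiency follows from Theorem 2(a). Conversely, $\ln w$ oscillates by at most $2\kappa+2\ell$, so $w\ge e^{-2\kappa-2\ell}$. Along a subsequence with bounded $\kappa$, the probability that $\|\hat u+v\|\le1$ stays bounded away from zero.

*Corollary 1(b).* By Theorem 2(b), $\mathbb E\|\hat u-v\|^2=2(1-\Psi_d(\kappa))+O(\zeta)$. By (1), $\Psi_d(\kappa)\to1$ exactly when $\kappa/d\to\infty$.

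*Corollary 1(c).* The hypotheses give $\frac32\Psi_d(\kappa)\ge\mathbb E\,v^\top\hat u\ge\frac34\cdot\frac78-\frac14$. Hence $\Psi_d(\kappa)\ge1/4$, and (1) gives $\kappa\ge(d-1)/6$. On the other hand, $\kappa\le3D\Lambda\varepsilon m^2\le6\Lambda\varepsilon\ln(N^D)$. ∎

### A.4 Proof of Theorem 3 and Corollary 2

*The drift.* The loser of a pair is the winner for the critic $(-\mu,\sigma)$. Whenever $e_k\in B(e,2\varepsilon)$, the bound (6) therefore applies to all three selection rules. Their vectors $\sigma_0\theta/\varepsilon$ are $m_3g+c_3h$, $m_2g$ and $-m_2g$.

In each case $\|\theta\|\le2\Lambda\varepsilon$, and by (1) the mean of $\nu_\theta$ is within $\|\theta\|^2/d^2$ of $\theta/d$. The mixing probabilities satisfy
$$p_3(m_3g+c_3h)+(p_+-p_-)m_2g=\lambda(g+\beta h).$$
Write $\mathbb E_k$ for expectation given the history before step $k$. We obtain
$$\Big\|\mathbb E_k\hat u_k-\frac{\lambda\varepsilon}{d\sigma_0}\nabla A_\beta(e)\Big\|\le\frac{C(\Lambda\varepsilon)^2}d.\tag{7}$$
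The vector subtracted in (7) is $\psi v_\beta$, and $(\Lambda\varepsilon)^2/d=10\zeta_\beta\psi$. Choose $C_2\ge4$ large enough that the right side is at most $\eta\psi/8$.

*The path.* Note that $\alpha\le\varepsilon$, because $G\psi\ge1$. Let $S$ be the first $k$ with $e_k\notin B(e,2\varepsilon)$, and put
$$Z_k=\sum_{j<\min\{k,S\}}(\hat u_j-\mathbb E_j\hat u_j).$$
This is a martingale with $\mathbb E\|Z_G\|^2\le G$. By Doob's inequality, $\max_{k\le G}\|Z_k\|\le\eta G\psi/4$ with probability at least $1-p$.

The errors from Assumption 3 total at most $GC_E\alpha^2\le s/(G\psi^2)\le\eta s/8$. On the event above, every $k\le\min\{G,S\}$ therefore satisfies
$$\|e_k-e-k\alpha\psi v_\beta\|\le\frac{\eta s}4+\frac{\eta s}8+\frac{\eta s}8=\frac{\eta s}2.$$
In particular $\|e_k-e\|\le3\varepsilon/2$, which forces $S>G$.

Taking $k=G$ and using $\big\|x/\|x\|-v_\beta\big\|\le2\|x-v_\beta\|$ with $x=(e_G-e)/s$ proves alignment. For ascent, the linear term is at least $(1-\eta/2)s\|\nabla A_\beta(e)\|$. The Taylor remainder is at most
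$$2(1+\beta)\Lambda^2\sigma_0s^2\le2\zeta_\beta s\|\nabla A_\beta(e)\|\le\tfrac\eta2\,s\|\nabla A_\beta(e)\|.$$
This proves Theorem 3. ∎

*Corollary 2.* We follow the usual stochastic-gradient argument (Ghadimi and Lan 2013). Let $f=A_\beta/(1+\beta)$. Applying (7) with base point $e_k$ gives
$$\mathbb E_k\hat u_k=\frac{\varepsilon}{10d\,\sigma(e_k)}\big(\nabla f(e_k)+y_k\big),\qquad\|y_k\|\le C\Lambda^2\varepsilon\,\sigma(e_k).$$
Taylor's theorem, Assumption 3 and the inequality $x^\top(x+y)\ge\frac12(\|x\|^2-\|y\|^2)$ imply
$$\mathbb E_kf(e_{k+1})-f(e_k)\ge\frac{\alpha\varepsilon}{20d\sup\sigma}\|\nabla f(e_k)\|^2-C'\Big(\frac{\alpha\varepsilon^3}d+\alpha^2\Big).$$
Summing over $k$ and using the boundedness of $f$, we get
$$\frac1G\sum_{k<G}\mathbb E\|\nabla f(e_k)\|^2\le C'\Big(\frac d{G\alpha\varepsilon}+\varepsilon^2+\frac{d\alpha}\varepsilon\Big).$$
Each term in parentheses equals $(d^2/G)^{1/3}$. ∎

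### A.5 Proof of Theorem 4

*(a) The critics.* Take $e=0$, and put $k=d-1$ and $r=4\eta\le1$. For $a>0$, define
$$\chi^a(x)=\frac{x}{\sqrt{1+\|x\|^2/a^2}}.$$
Then $\|\chi^a(x)\|\le\min\{\|x\|,a\}$. For a unit vector $u$, direct differentiation shows that $u^\top\chi^a$ has gradient $u$ at zero, gradient norm at most $1$, and Hessian norm at most $3/a$.

Set $a=12\gamma r/\Lambda\le1/\Lambda$ and $L=(1+\beta)\gamma\Lambda\sigma_0/\max\{1,\beta\}\le2\gamma\Lambda\sigma_0$. For $\omega\in\{-1,1\}^k$, let
$$f_\omega=L\Big(\frac r{\sqrt k}\sum_{j\le k}\omega_j\chi^a_j+\sqrt{1-r^2}\,\chi_d^{1/\Lambda}\Big).$$
Since $\gamma\le1/12$,
$$|f_\omega|\le\sigma_0/3,\qquad\|\nabla f_\omega\|\le\Lambda\sigma_0,\qquad\|\nabla^2f_\omega\|\le3L(r/a+\Lambda)\le\Lambda^2\sigma_0.$$
Take $(\mu,\sigma)=(f_\omega,\sigma_0)$ if $\beta\le1$, and $(\mu,\sigma)=(0,\sigma_0+f_\omega)$ if $\beta>1$. Each critic belongs to the stated class and has $v_\beta=(r\omega/\sqrt k,\sqrt{1-r^2})$.

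*Reduction to testing.* Estimate $\omega_j$ by the sign of $\hat v_j$. If $\|\hat v-v_\beta\|\le\eta$, at most $k/16$ signs are wrong. The expected fraction of wrong signs is thus at most $1/16+1/4=5/16$.

Let $P_\omega$ be the law of the transcript, and let $\omega^j$ be $\omega$ with coordinate $j$ flipped. Let $\overline{\mathrm{TV}}$ be the average of $\mathrm{TV}(P_\omega,P_{\omega^j})$ over $\omega$ and $j$. Averaged over $\omega$, the expected fraction of wrong signs is at least $(1-\overline{\mathrm{TV}})/2$. Hence $\overline{\mathrm{TV}}\ge3/8$.

*The information in one score.* At a point $x$, put $\Delta_j=f_\omega(x)-f_{\omega^j}(x)$. If $\beta\le1$, the two score distributions have KL divergence $\Delta_j^2/(2\sigma_0^2)$. If $\beta>1$, their standard deviations have a ratio $y\in[1/2,2]$, and the divergence is
$$\tfrac12(y^2-1)-\ln y\le\tfrac52(y-1)^2\le6\Delta_j^2/\sigma_0^2.$$
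For $\|x\|\le R$ we have $\sum_j\Delta_j^2\le4L^2r^2\min\{R,a\}^2/k$. The chain rule for KL divergence therefore gives
$$\sum_j\mathrm{KL}(P_\omega\|P_{\omega^j})\le\frac{96\,n\,(\gamma r\Lambda\min\{R,a\})^2}k.$$
By Pinsker's and Jensen's inequalities,
$$\frac38\le\overline{\mathrm{TV}}\le\frac{\sqrt{48n}\;\gamma r\Lambda\min\{R,a\}}k.$$
Substituting $r=4\eta$, $\Lambda a=48\eta\gamma$ and $k\ge d/2$ proves (a).

*(b)* Let $\mu\equiv0$, and take any $\sigma>0$ that satisfies Assumption 2 and has $h\ne0$. The difference of two fresh scores is a centered normal variable, so each pairwise outcome is a fair coin given the past. The critics $\sigma(x)$ and $\sigma(2e-x)$ therefore produce the same law of transcripts. Their targets are $h/\|h\|$ and $-h/\|h\|$. No output lies within $\eta$ of both, so one of the two success probabilities is at most $1/2$. ∎
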